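\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}{Example}

\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\WW}{\mathbb W}
\newcommand{\sX}{\mathcal X}
\newcommand{\sY}{\mathcal Y}
\newcommand{\sD}{\mathcal D}
\newcommand{\sE}{\mathcal E}
\newcommand{\sI}{\mathcal I}
\newcommand{\sK}{\mathcal K}
\newcommand{\sO}{\mathcal O}
\newcommand{\risk}{\mathcal R}
\newcommand{\norm}[1]{\left\|#1\right\|}

\title{Learning with Locally Private Examples:\\ a Short Convergence Proof by It\^o's Formula}
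\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inverse Weierstrass Private SGD (IWP-SGD), due to Dufraiche, Mangold, Perrot and Tommasi, learns from $n$ examples that were each released a single time under Local Differential Privacy. Their main theorem says that it reaches the true risk minimizer at rate $\tilde\sO(1/n)$. We give a proof of about one page. When the Gaussian noise is generated by a Brownian motion, the debiased gradient becomes a stochastic integral, and one use of It\^o's formula gives both its mean and its variance. The statement needs a correction. As printed it is false, because its constant $C$ only sees the feature set, while noisy features range over the whole space. We give a counterexample, and we prove the stated bounds with $C$ replaced by a Gaussian average. This average is finite exactly when the gradient estimator has a bounded second moment, which is the case for every admissible generalized linear loss.
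\end{abstract}

\section{Introduction}

Training data often describe people who have no reason to trust whoever collects them. Under Local Differential Privacy (LDP) \citep{KLNRS}, each person randomizes their record before handing it over. If this is done only once, and with no task in mind, the records can serve any later analysis. The drawback is that a nonlinear loss evaluated on noisy records has the wrong mean, so ordinary training may converge to the wrong model.

\citet{DMPT} address this for Gaussian noise on features and Randomized Response on labels. They debias each gradient with a series that formally inverts the Weierstrass transform, and they run one pass of projected SGD. Their main result (Theorem~5.5) bounds the mean squared error of this algorithm, IWP-SGD, by $\tilde\sO(1/n)$.

Their proof has several stages. It shows by Morera's and Cauchy's theorems that the transform is analytic in the noise level, and expands it in a Taylor series. It multiplies this series by the candidate inverse, and commutes both with the gradient. It then obtains the variance by differentiating a further series in time, and adds the label noise coordinate by coordinate. An SGD recursion concludes.

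\paragraph{Contributions.}
We replace all the stages that concern Gaussian noise by one observation. The debiasing series solves the backward heat equation, so it has no drift along a Brownian path. The forward transform is never expanded or composed with anything.

We do not prove the theorem exactly as printed, since that statement is false. Our version differs from it in three ways. First, a pointwise value in the constant $C$ becomes a Gaussian average. The new constant $\bar C$ is at most the one that the original argument actually needs. Second, we require the factor $A_x$ in the regularity assumption to be locally bounded, which the original argument uses tacitly. Third, we claim privacy only when the Gaussian noise is validly calibrated (Section~\ref{sec:setup}). The paper contains the following results.
\begin{itemize}
\item A stochastic integral representation gives the unbiasedness and the variance bound of the IWP gradient together (Section~\ref{sec:martingale}).
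\item Both convergence bounds follow, with explicit constants. The noise condition $\sigma^2<1/4a$ is relaxed to $\sigma^2<1/2a$ (Section~\ref{sec:conv}).
\item With the printed constant, IWP-SGD can fail to have any polynomial rate. The corrected theorem covers every admissible loss whose gradient estimator has a bounded second moment, including all generalized linear ones (Sections~\ref{sec:scope} and~\ref{sec:glm}).
\end{itemize}
The whole proof of the main theorem is Appendix~\ref{app:main}. It rests on the two textbook facts of Appendix~\ref{app:tools}. Appendix~\ref{app:scope} justifies the correction and plays no part in that proof.

\subsection{Related Work}

\paragraph{Noninteractive and Task-Agnostic LDP.}
The only earlier analysis of IWP-SGD that we know is that of \citet{DMPT}. The algorithm, the function class and the form of the bounds are theirs. So is the variance formula in Lemma~\ref{lem:ito}, which their Appendix~D.4 derives under the extra hypothesis that the square of the estimator belongs to the class. \citet{DFF} compose debiasing operators for more general private releases, and take the integrability of the result as an assumption.

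\paragraph{Learning with Noisy Data.}
The link between unbiased estimation under Gaussian noise and the backward heat equation goes back to \citet{Kol}. \citet{Ste} proved that the series is unbiased for suitable entire functions, and we use his complex-noise formula in Appendix~\ref{app:glm}. Debiased gradients are known in statistics as corrected scores \citep{Nak}. The label correction is that of \citet{NDRT}. The SGD recursion that we use is the one in \citet[Section~2.1]{NJLS}.

\paragraph{Heat Equation and Martingales.}
It is classical that solutions of the backward heat equation give local martingales \citep{Doob}. Bounding Gaussian variances through stochastic integrals is also a known method \citep{CHL}. Our contribution is to apply these ideas to IWP-SGD. \citet{DZ} solve the backward equation by the same series when $A_x$ has at most Gaussian growth; our counterexample exploits the absence of such a bound. The mean value formula in Appendix~\ref{app:nec} is Pizzetti's, which \citet{Mic} uses to study formal series solutions of equations of this kind.

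\section{Privacy Setting and Notations}
\label{sec:setup}

\paragraph{Notations.}
Features lie in a bounded set $\sX\subset\RR^p$, labels in $\sY=\{-1,1\}$, and models in a compact convex set $\Theta\subset\RR^d$. Norms are Euclidean (Frobenius for matrices), and $\norm{\sX}=\sup_{x\in\sX}\norm x$. Without a subscript, $\nabla$ and $\Delta$ act on the features, componentwise for vector-valued functions. The variance of a random vector $Z$ is $\EE\norm{Z-\EE Z}^2$.

\paragraph{Privacy.}
A mechanism $\mathcal M$ is $(\epsilon,\delta)$-LDP if $\PP(\mathcal M(z)\in E)\le e^\epsilon\PP(\mathcal M(z')\in E)+\delta$ for all inputs $z,z'$ and all events $E$. Let $\epsilon=\epsilon_x+\epsilon_y$ and $0<\delta<1$. An example $(x,y)$ is released as $(\tilde x,\tilde y)$, where
\[
\tilde x=x+w,\qquad w\sim\mathcal N(0,\sigma^2\mathrm I_p),\qquad \sigma^2=8\log(1.25/\delta)\norm{\sX}^2/\epsilon_x^2 .
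\]
Independently, $\tilde y=y$ with probability $1/(1+e^{-\epsilon_y})$, and $\tilde y=-y$ otherwise. Put $\tilde S=1/(1-e^{-\epsilon_y})$ and $\kappa=2\tilde S-1>1$. Then
\begin{equation}\label{eq:kappa}
\EE[\kappa\tilde y]=y,\qquad \EE(\kappa\tilde y-y)^2=\kappa^2-1=4\tilde S(\tilde S-1).
\end{equation}
The release is $(\epsilon,\delta)$-LDP when $\epsilon_x<1$, by composition and \citet[Theorem~A.1]{DR}. This choice of $\sigma$ can fail to be private for large $\epsilon_x$ \citep[Theorem~4]{BW}. Our error bounds in terms of $\sigma$ hold for any calibration.

\paragraph{Risk Minimization.}
The loss $\ell:\Theta\times\RR^p\times\sY\to\RR$ is measurable, and differentiable in $\theta$. Examples follow a law $\sD$ on $\sX\times\sY$, and the risk is $\risk(\theta)=\EE_{\sD}\,\ell(\theta,x,y)$.

\begin{definition}[Function class and transforms]
For $a>0$, let $\Phi_a$ be the set of smooth functions $f$ on $\RR^p$ such that
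\[
\|\Delta^kf(x)\|\le A_x(4a)^kk!\qquad(x\in\RR^p,\ k\ge0)
\]
for some locally bounded $x\mapsto A_x$. We write
\[
\WW_s[f](x)=\EE_{w\sim\mathcal N(0,s\mathrm I_p)}f(x+w),\qquad
\WW_s^{-1}[f]=\sum_{k\ge0}\frac{(-s/2)^k}{k!}\Delta^kf .
\]
\end{definition}

Here $\WW_s^{-1}$ is only the name of a series, and no inversion property is assumed. \citet{DMPT} also require $|f(x)|\le Me^{a\norm x^2}$, which we do not need. They do not specify how $A_x$ depends on $x$, but they differentiate the series termwise and take the supremum of $A_x$ over $\sX$ (their Appendices~D.1, D.4 and~D.7).

\begin{assumption}[Loss regularity]\label{ass:reg}
For all $\theta$ and $y$, both $\ell(\theta,\cdot,y)$ and $\nabla_\theta\ell(\theta,\cdot,y)$ belong to $\Phi_a$.
\end{assumption}

\paragraph{IWP-SGD.}
The IWP gradient estimator is
\[
G(\theta,\tilde x,\tilde y)=\sum_{v=\pm1}\omega_v\,\WW_{\sigma^2}^{-1}[\nabla_\theta\ell(\theta,\cdot,v)](\tilde x),
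\qquad \omega_v=\frac{1+\kappa v\tilde y}{2}.
\]
Thus the observed label has weight $\tilde S$ and the other label has weight $1-\tilde S$. Given $\theta_0\in\Theta$ and independent releases of $n$ i.i.d.\ examples, IWP-SGD computes
\[
\theta_t=\Pi_\Theta\big(\theta_{t-1}-\gamma\,G(\theta_{t-1},\tilde x_t,\tilde y_t)\big),\qquad t=1,\dots,n,
\]
where $\Pi_\Theta$ is the Euclidean projection.

\section{Privacy as a Martingale}
\label{sec:martingale}

\subsection{It\^o's Formula: a Tool for Gaussian Noise}

Only the law of $w$ matters, so we take $w=B_{\sigma^2}$ for a standard Brownian motion $B$ in $\RR^p$. We then add the noise gradually, and at each time $t$ we correct for the noise added so far.

\begin{lemma}[Integral expression of $\WW^{-1}$]\label{lem:ito}
Let $f\in\Phi_a$, $\sigma^2<1/2a$ and $x\in\RR^p$. For $0\le t\le\sigma^2$, the series $\WW_t^{-1}[\nabla f]$ converges, and
\begin{equation}\label{eq:ito}
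\WW_t^{-1}[f](x+B_t)=f(x)+\int_0^t\WW_s^{-1}[\nabla f](x+B_s)\,dB_s .
\end{equation}
Consequently, if
\[
\sE[f](x):=\int_0^{\sigma^2}\WW_s\Big[\norm{\WW_s^{-1}[\nabla f]}^2\Big](x)\,ds
\]
is finite, then $\WW_{\sigma^2}^{-1}[f](x+w)$ has mean $f(x)$ and variance $\sE[f](x)$.
\end{lemma}
\begin{proof}[Sketch of proof]
The operator $\partial_s+\frac12\Delta$ annihilates the series, so the drift in It\^o's formula vanishes. See Appendix~\ref{app:ito}.
\end{proof}

\subsection{Combining Feature and Label Noise}

Define $\bar C\in[0,\infty]$ by
\[
\bar C^2=\sup_{(\theta,x,y)\in\Theta\times\sX\times\sY}\max\Big\{\norm{\nabla_\theta\ell(\theta,x,y)}^2,\ \frac1{\sigma^2}\,\sE[\nabla_\theta\ell(\theta,\cdot,y)](x)\Big\}.
\]

\begin{theorem}[Mean and variance of the IWP gradient estimator]\label{thm:var}
Let Assumption~\ref{ass:reg} hold with $\sigma^2<1/2a$ and $\bar C<\infty$. For all $(\theta,x,y)\in\Theta\times\sX\times\sY$, the estimator $G=G(\theta,\tilde x,\tilde y)$ has mean $\nabla_\theta\ell(\theta,x,y)$, and
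\[
\EE\norm{G-\nabla_\theta\ell(\theta,x,y)}^2\le\bar C^2\Big(\sigma^2+4\tilde S(\tilde S-1)(1+\sigma^2)\Big).
\]
In particular, $\EE\norm G^2\le V:=\bar C^2\kappa^2(1+\sigma^2)$.
\end{theorem}
\begin{proof}[Sketch of proof]
The error is the orthogonal sum of a label term and a feature term. These are controlled by \eqref{eq:kappa} and Lemma~\ref{lem:ito}. See Appendix~\ref{app:var}.
\end{proof}

\section{Bias Correction}

\subsection{Convergence Guarantees of IWP-SGD}
\label{sec:conv}

\begin{assumption}[Strong convexity and smoothness]\label{ass:cvx}
The risk is $\mu$-strongly convex and has a $\sK$-Lipschitz gradient, where $0<\mu\le\sK$.
\end{assumption}

Let $\theta^*$ minimize $\risk$ over $\Theta$, and write $e_n=\EE\norm{\theta_n-\theta^*}^2$.

\begin{theorem}[Convergence guarantees of IWP-SGD]\label{thm:main}
Let Assumptions~\ref{ass:reg} and~\ref{ass:cvx} hold with $\sigma^2<1/2a$ and $\bar C<\infty$. IWP-SGD is $(\epsilon,\delta)$-LDP whenever the release is. For all $n$, all $\theta_0\in\Theta$ and all $0<\gamma\le1/2\sK$,
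\begin{equation}\label{eq:main1}
e_n\le(1-2\gamma\mu)^ne_0+\frac{\gamma V}{2\mu}.
\end{equation}
For $n\ge2$ and $\gamma=\min\big\{\frac1{2\sK},\frac{\log n}{2\mu n}\big\}$,
\begin{equation}\label{eq:main2}
e_n\le e_0\exp\Big(-\frac{\mu n}{\sK}\Big)+\Big(1+\frac{\log n}4\Big)\frac{V}{\mu^2n}.
\end{equation}
\end{theorem}
\begin{proof}[Sketch of proof]
Theorem~\ref{thm:var} gives $e_t\le(1-2\gamma\mu)e_{t-1}+\gamma^2V$. See Appendix~\ref{app:sgd}.
\end{proof}

For comparison, put $\Lambda=\tilde S(\tilde S-1)\log(1.25/\delta)/\epsilon_x^2$. For $\sigma^2<1/4a$, Theorem~5.5 of \citet{DMPT} asserts
\begin{equation}\label{eq:printed}
e_n\le(1-\gamma\mu)^ne_0+\sO\Big(\frac{\gamma C^2\Lambda}{\mu}\Big)
\qquad\text{and}\qquad
e_n\le\tilde\sO\Big(e_0\,e^{-\mu n/2\sK}+\frac{C^2\Lambda}{\mu^2n}\Big).
\end{equation}
The first bound is for $\gamma\le1/2\sK$ and the second for a suitable $\gamma=\sO(\log n/n)$. The notation $\tilde\sO$ hides logarithms of $n$, and
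\[
C=\sup_{(\theta,x,y)\in\Theta\times\sX\times\sY,\ 0<s<\sigma^2}\max\Big\{\norm{\nabla_\theta\ell(\theta,x,y)},\ \norm{\WW_s^{-1}[\nabla\nabla_\theta\ell(\theta,\cdot,y)](x)}\Big\}.
\]
Substituting the values of $\kappa$ and $\sigma$ gives
\[
V=c_0\,\bar C^2\Lambda,\qquad c_0=4\cosh^2(\epsilon_y/2)\Big(8\norm{\sX}^2+\frac{\epsilon_x^2}{\log(1.25/\delta)}\Big).
\]
The factor $c_0$ does not depend on $n$, $\gamma$ or the loss, and it is bounded when $\epsilon$ and $\norm\sX$ are. Hence \eqref{eq:main1} and \eqref{eq:main2} give both bounds in \eqref{eq:printed}, with $\bar C$ in place of $C$.

\subsection{Why the Constant Must Change}
\label{sec:scope}

The original proof bounds a Gaussian integral over $\RR^p$ by the supremum of the integrand over $\sX$ (its Appendix~D.4). That step becomes valid if $x$ ranges over all of $\RR^p$ in the second term of $C$. Call the resulting constant $C_\infty$. An average is at most a supremum, so $\bar C\le C_\infty$, and Theorem~\ref{thm:main} contains this repaired statement. No argument can keep $C$ itself.

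\begin{proposition}[The printed statement fails]\label{prop:counter}
Let $p=d=2$ and $\sigma>0$. There are convex sets $\sX$ and $\Theta$, a law $\sD$, a point $\theta_0$ and a bounded loss with the following properties. Assumption~\ref{ass:reg} holds for every $a>0$, Assumption~\ref{ass:cvx} holds with $\mu=\sK=1$, and $C<\infty$. Yet $\EE\norm G=\infty$, and
\[
\inf_{0<\gamma\le1/2}e_n\ge n^{-o(1)}\qquad\text{along a sequence }n\to\infty.
\]
\end{proposition}

The proof is in Appendix~\ref{app:counter}. Since this loss is bounded, it also meets the growth condition of \citet{DMPT}, so it refutes \eqref{eq:printed}. The next result, proved in Appendix~\ref{app:nec}, shows that $\bar C<\infty$ excludes only losses for which no uniform second moment bound exists.

\begin{proposition}[Finiteness of $\bar C$]\label{prop:nec}
Let Assumption~\ref{ass:reg} hold with $\sigma^2<1/4a$. Then $\bar C<\infty$ if and only if $\EE\norm{G(\theta,\tilde x,\tilde y)}^2$ is bounded over $(\theta,x,y)\in\Theta\times\sX\times\sY$.
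\end{proposition}

\subsection{Application to Generalized Linear Models}
\label{sec:glm}

\begin{proposition}[Generalized linear losses]\label{prop:glm}
If $\ell(\theta,x,y)=\phi(y\theta^\top x)$ satisfies Assumption~\ref{ass:reg} with $\sigma^2<1/4a$, then $\bar C<\infty$.
\end{proposition}

The proof is in Appendix~\ref{app:glm}. An $\ell_2$ regularizer does not affect the conclusion, since it leaves $\sE$ unchanged. For these models, which include the quadratic and exponential losses, the rate $\tilde\sO(1/n)$ therefore needs no hypothesis on $\bar C$.

\begin{example}[Quadratic loss]
Let $\sX=\Theta=[-1,1]$ and $\ell=\frac12(y\theta x-1)^2$. Then $\nabla\nabla_\theta\ell=2\theta x-y$ is fixed by $\WW_s^{-1}$, so $\sE=\sigma^2(2\theta x-y)^2+2\theta^2\sigma^4$. Hence $C=3$, $\bar C^2=9+2\sigma^2$ and $C_\infty=\infty$. The printed constant misses the $\sigma^4$ term of the variance, and $C_\infty$ gives no bound at all.
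\end{example}

\section{Conclusion}

The mean and the variance of the IWP gradient both come from the identity \eqref{eq:ito}, and the convergence rate then follows from the basic SGD recursion. The identity also shows which constant governs the rate: an average over the noisy features, rather than a supremum over the clean ones.

\appendix

\section{Definitions and Theorems}
\label{app:tools}

The first fact is a consequence of the maximum principle \citep[Section~3.4]{GT}. The main proof uses it only to differentiate a series termwise.

\begin{theorem}[Gradient estimate]\label{thm:grad}
If $h:\RR^p\to\RR$ is smooth and $Q=z+[-1,1]^p$, then
\[
|\partial_ih(z)|\le p\sup_Q|h|+\tfrac12\sup_Q|\Delta h|.
\]
\end{theorem}

The second can be found in \citet[Chapter~IV]{RY}.

\begin{theorem}[It\^o's formula and isometry]\label{thm:ito}
\leavevmode
\begin{enumerate}
\item[(i)] If $u$, $\partial_su$, $\nabla u$ and $\nabla^2u$ are continuous on $\RR^p\times[0,T]$, then for $t\le T$,
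\[
u(x+B_t,t)=u(x,0)+\int_0^t\nabla u(x+B_s,s)\,dB_s+\int_0^t\big(\partial_s+\tfrac12\Delta\big)u(x+B_s,s)\,ds.
\]
\item[(ii)] Let $H$ be continuous and adapted. Then $(\int_0^tH_s\,dB_s)_{t\le T}$ is a square-integrable martingale if and only if $\EE\int_0^T\norm{H_s}^2ds<\infty$. In that case its terminal value has mean zero and variance $\EE\int_0^T\norm{H_s}^2ds$.
\end{enumerate}
\end{theorem}

\section{Bias Correction Proofs}
\label{app:main}

\subsection{Integral Expression -- Proof of Lemma~\ref{lem:ito}}
\label{app:ito}

It suffices to treat scalar $f$. Theorem~\ref{thm:grad}, applied to $h=\Delta^kf$, gives
\[
|\Delta^k\partial_if(z)|\le\Big(\sup_{z+[-1,1]^p}A\Big)\big(p+2a(k+1)\big)(4a)^kk!.
\]
So the first derivatives of $f$ lie in $\Phi_b$ for every $b>a$, and by repetition so do the second derivatives. For a function in $\Phi_b$, the $k$-th term of the series $\WW_s^{-1}$ at $z$ is at most $A_z(2b|s|)^k$ in absolute value. Hence
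\[
u(z,s)=\WW_s^{-1}[f](z)=\sum_{k\ge0}\frac{(-s/2)^k}{k!}\Delta^kf(z)
\]
converges locally uniformly on $\RR^p\times(-1/2a,1/2a)$, together with its termwise first and second derivatives in $z$. Its termwise derivative in $s$ is $-\frac12$ times its termwise Laplacian. All these derivatives of $u$ therefore exist and are continuous, and
\[
u(\cdot,0)=f,\qquad\nabla u(\cdot,s)=\WW_s^{-1}[\nabla f],\qquad\partial_su+\tfrac12\Delta u=0.
\]
It\^o's formula now reads \eqref{eq:ito}. Since $\EE\int_0^{\sigma^2}\norm{\nabla u(x+B_s,s)}^2ds=\sE[f](x)$, the isometry gives the mean and the variance. \qed

\subsection{Mean and Variance -- Proof of Theorem~\ref{thm:var}}
\label{app:var}

For $v=\pm1$, let $f_v=\nabla_\theta\ell(\theta,\cdot,v)$ and $N_v=\WW_{\sigma^2}^{-1}[f_v](\tilde x)-f_v(x)$. By Lemma~\ref{lem:ito}, $\EE N_v=0$ and $\EE\norm{N_v}^2\le\bar C^2\sigma^2$. The definition of $G$ gives
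\[
G-f_y(x)=(\kappa\tilde y-y)\,\frac{f_1(x)-f_{-1}(x)}2+\big(\omega_1N_1+\omega_{-1}N_{-1}\big).
\]
By \eqref{eq:kappa}, the first term is centered, with second moment at most $(\kappa^2-1)\bar C^2$.

Now condition on $\tilde y$, which is independent of $(N_1,N_{-1})$. The first term becomes constant and the second is centered, so the two are orthogonal. Since $|\omega_1|+|\omega_{-1}|=\kappa$, the triangle inequality in $L^2$ bounds the second moment of the second term by $\kappa^2\bar C^2\sigma^2$.

Thus $\EE G=f_y(x)$, and the variance is at most $\bar C^2(\kappa^2-1+\kappa^2\sigma^2)$. By \eqref{eq:kappa} this is the stated bound. Adding $\norm{f_y(x)}^2\le\bar C^2$ gives $\EE\norm G^2\le V$. \qed

\subsection{Convergence of IWP-SGD -- Proof of Theorem~\ref{thm:main}}
\label{app:sgd}

The algorithm sees only the releases, so privacy follows by post-processing.

For $\theta\in\Theta$, we have
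\begin{equation}\label{eq:drift}
\EE_\sD\langle\nabla_\theta\ell(\theta,x,y),\theta-\theta^*\rangle=\langle\nabla\risk(\theta),\theta-\theta^*\rangle\ge\mu\norm{\theta-\theta^*}^2.
\end{equation}
The equality is dominated convergence, as $\norm{\nabla_\theta\ell}\le\bar C$. The inequality is strong convexity together with $\langle\nabla\risk(\theta^*),\theta-\theta^*\rangle\ge0$.

Write $G_t=G(\theta_{t-1},\tilde x_t,\tilde y_t)$. The projection does not increase the distance to $\theta^*$, and $\theta_{t-1}$ is independent of the $t$-th example and its noise. So Theorem~\ref{thm:var} and \eqref{eq:drift} give
\[
e_t\le e_{t-1}-2\gamma\,\EE\langle G_t,\theta_{t-1}-\theta^*\rangle+\gamma^2\,\EE\norm{G_t}^2\le(1-2\gamma\mu)e_{t-1}+\gamma^2V.
\]
Since $0<2\gamma\mu\le\mu/\sK\le1$, summing the geometric series proves \eqref{eq:main1}.

For the stated step size, $(1-2\gamma\mu)^n\le e^{-2\gamma\mu n}\le e^{-\mu n/\sK}+1/n$. Also $e_0\le\bar C^2/\mu^2\le V/\mu^2$, by \eqref{eq:drift} and the Cauchy--Schwarz inequality. Inserting both bounds in \eqref{eq:main1} proves \eqref{eq:main2}. \qed

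\section{Proofs on the Constant}
\label{app:scope}

\subsection{Counterexample -- Proof of Proposition~\ref{prop:counter}}
\label{app:counter}

We add up waves that are negligible near $\sX$, but that $\WW^{-1}$ amplifies greatly at places the noise can still reach. We use three facts on Bessel functions \citep[Sections~2.2, 3.31 and~8.2]{Wat}. For integers $m\ge1$ and $z=(r\cos\vartheta,r\sin\vartheta)$,
\[
h(z):=J_m(\lambda r)\cos m\vartheta=\operatorname{Re}\frac{i^{-m}}{2\pi}\int_0^{2\pi}e^{i\lambda(z_1\cos\alpha+z_2\sin\alpha)+im\alpha}\,d\alpha.
\]
Moreover $|J_m(t)|\le(t/2)^m/m!$ for $t\ge0$, and $m^{1/3}J_m(m)$ has a positive limit.

\paragraph{One Wave.}
By the integral, $h(0)=0$ and $\Delta h=-\lambda^2h$, and all derivatives of order $k\ge0$ in unit directions are bounded by $\lambda^k$. Take $\lambda^2=m\sqrt{\log m}$, and let $D$ be the disc of radius $\lambda^{-2}$ centered at $(m/\lambda,0)$. As $m\to\infty$:
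\begin{itemize}
\item on $D$, eventually $h\ge J_m(m)-1/\lambda\ge1/\lambda$;
\item $\PP(w\in D)=e^{-o(\lambda^2)}$, because $(m/\lambda)^2=\lambda^2/\log m$;
\item on a fixed ball $\{r\le R\}$, eventually $|h|\le(e\lambda R/2m)^m\le m^{-m/3}=e^{-\lambda^2\sqrt{\log m}/3}$.
\end{itemize}
We can therefore choose such triples $(\lambda_j,h_j,D_j)$ inductively, with $\lambda_j\ge2\lambda_{j-1}$, $h_j\ge1/\lambda_j$ on $D_j$, and
\begin{equation}\label{eq:small}
|h_j|\le e^{-j\lambda_j^2}\quad\text{on }\{r\le j\}\cup D_1\cup\dots\cup D_{j-1}.
\end{equation}

\paragraph{The Sum.}
The function $f=\sum_je^{-\lambda_j}h_j$ is smooth, vanishes at $0$, and is bounded by $M=\sum_je^{-\lambda_j}$. For any $a>0$ we have $\lambda^{2k}\le(4a)^kk!\,e^{\lambda^2/4a}$. Hence $f\in\Phi_a$ with
\[
A_z=1+\sum_je^{-\lambda_j+\lambda_j^2/4a}|h_j(z)|,
\]
a series that converges locally uniformly by \eqref{eq:small}. By absolute convergence,
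\[
g:=\WW_{\sigma^2}^{-1}[f]=\sum_je^{-\lambda_j}L_j^2\,h_j,\qquad L_j=e^{\sigma^2\lambda_j^2/4}.
\]
Consider this sum on $D_j$, for large $j$. The $j$-th term is at least $e^{-\lambda_j}L_j^2/\lambda_j$. In absolute value, the earlier terms total at most $M\sqrt{L_j}$, and the later ones at most $M$ by \eqref{eq:small}. So $g\ge L_j$ on $D_j$, and
\begin{equation}\label{eq:tail}
\PP\big(g(w)\ge L_j\big)\ge L_j^{-o(1)}.
\end{equation}
In particular $\EE|g(w)|=\infty$.

\paragraph{The Learning Problem.}
Let $\sX$ be the unit disc, let $\Theta=[-1,1]^2$, and let $\sD$ be the point mass at $x=0$, $y=1$. Set
\[
\ell(\theta,x,y)=\tfrac12\norm\theta^2+\theta^{(1)}f(x),\qquad\theta_0=(0,1).
\]
Then $\risk(\theta)=\frac12\norm\theta^2$, $\theta^*=0$ and $G=\theta+(g(w),0)$. Also $C<\infty$, since $\WW_s^{-1}[\nabla f](x)$ is continuous in $(x,s)$ by Appendix~\ref{app:ito}.

The projection acts coordinatewise. If $\gamma\le1/2n$, then $\theta_n^{(2)}=(1-\gamma)^n\ge\frac12$. If $1/2n<\gamma\le\frac12$, then $\theta_n^{(1)}=-1$ whenever the last noise vector satisfies $g(w_n)\ge4n$. In both cases
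\[
e_n\ge\min\big\{\tfrac14,\ \PP(g(w)\ge4n)\big\}.
\]
Take $n=\lfloor L_j/4\rfloor$ and apply \eqref{eq:tail}. \qed

\subsection{Finiteness of $\bar C$ -- Proof of Proposition~\ref{prop:nec}}
\label{app:nec}

One direction is Theorem~\ref{thm:var}. Conversely, suppose that $\EE\norm G^2\le V'$ for all $(\theta,x,y)$. Fix such a triple, and let $f=\nabla_\theta\ell(\theta,\cdot,y)$ and $u(\cdot,s)=\WW_s^{-1}[f]$. By \eqref{eq:kappa}, $u(\tilde x,\sigma^2)=\EE[G\mid\tilde x]$, so $\EE\|u(\tilde x,\sigma^2)\|^2\le V'$.

Fix $z\in\RR^p$, and let $\bar h(r)$ be the mean of a smooth function $h$ on the sphere of radius $r$ about $z$. The divergence theorem gives
\[
\bar h=h(z)+\sI\,\overline{\Delta h},\qquad\text{where}\quad\sI\psi(r)=\int_0^r\rho^{1-p}\int_0^\rho t^{p-1}\psi(t)\,dt\,d\rho.
\]
We have $\sI^j1=c_jr^{2j}$ with $1/c_j=\prod_{i=1}^j2i(2i+p-2)\ge(2j)!$. Iterate the identity $N$ times for $h=\Delta^kf$. The remainder is at most a constant times $(4a)^{N+k}(N+k)!\,r^{2N}/(2N)!$, which tends to $0$. Summing over $k$, the spherical mean of $u(\cdot,\sigma^2)$ is
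\[
\sum_{k\ge0}\sum_{j\ge0}\frac{(-\sigma^2/2)^k}{k!}\,c_jr^{2j}\,\Delta^{j+k}f(z).
\]
Let $0<\tau\le\sigma^2$, put $r=\norm{B_\tau}$, and use $c_j\EE\norm{B_\tau}^{2j}=(\tau/2)^j/j!$. The expected norms of the terms sum to at most $A_z\sum_{m\ge0}(2a(\sigma^2+\tau))^m$, which is finite because $4a\sigma^2<1$. The binomial theorem then gives
\[
\EE\,u(z+B_\tau,\sigma^2)=u(z,\sigma^2-\tau)
\]
whenever the random variable on the left is integrable.

By Fubini's theorem, this is almost surely the case for $z=x+B_s$ and an independent increment of duration $\tau=\sigma^2-s$. So $u(x+B_s,s)$ is the conditional expectation of $u(\tilde x,\sigma^2)$ given the path up to time $s$. It is thus a square-integrable martingale. By \eqref{eq:ito} and Theorem~\ref{thm:ito}(ii),
\[
\norm{f(x)}^2+\sE[f](x)=\EE\|u(\tilde x,\sigma^2)\|^2\le V'.
\]
Hence $\bar C^2\le V'\max\{1,\sigma^{-2}\}$. \qed

\subsection{Generalized Linear Models -- Proof of Proposition~\ref{prop:glm}}
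\label{app:glm}

Let $\rho=\norm\Theta$. If $\rho=0$, then $\nabla_\theta\ell$ is linear in $x$ and the claim is immediate. Otherwise, apply Assumption~\ref{ass:reg} at a model of norm $\rho$, and then Theorem~\ref{thm:grad} in dimension one. On each compact interval this gives a constant $A$ such that
\[
|\phi^{(2k)}|+|\phi^{(2k+1)}|\le A\,(4a/\rho^2)^k(k+1)!\qquad(k\ge0).
\]
Since $4^kk!/(2k)!\le(2k+1)/k!$, Taylor's formula shows that $\phi$ extends to an entire function. It also bounds $|\phi'(\zeta)|$ and $|\phi''(\zeta)|$ by a polynomial in $|\zeta|$ times $e^{a|\zeta|^2/\rho^2}$.

Fix $b$ with $a<b<1/4\sigma^2$. Every entry $F(z)$ of the matrix
\[
\nabla\nabla_\theta\ell(\theta,z,y)=y\,\phi'(y\theta^\top z)\,\mathrm I_p+\phi''(y\theta^\top z)\,z\theta^\top
\]
is then entire on $\mathbb C^p$. It satisfies $|F(z)|\le ce^{b\norm z^2}$, with $c$ independent of $\theta$ and $y$.

For real $z$ and $s\le\sigma^2$, expand $F(z+iB_s)=\sum_mi^m(B_s\cdot\nabla)^mF(z)/m!$. Apply Cauchy's estimate to $\zeta\mapsto F(z+\zeta B_s)$ on the circle $|\zeta|=\sqrt2$. It bounds the $m$-th term by $2^{-m/2}c\,e^{b(\norm z+\sqrt2\norm{B_s})^2}$, which is integrable because $4bs<1$. So we may take expectations termwise. The odd terms vanish, and $\EE(B_s\cdot\nabla)^{2k}/(2k)!=(s/2)^k\Delta^k/k!$. This yields the formula of \citet{Ste} and a growth bound:
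\[
\WW_s^{-1}[F](z)=\EE F(z+iB_s),\qquad
|\WW_s^{-1}[F](z)|\le ce^{b\norm z^2}\,\EE e^{b\norm{B_s}^2}\le2^{p/2}ce^{b\norm z^2}.
\]
Because $4b\sigma^2<1$, the expectation $\EE e^{2b\norm{x+B_s}^2}$ is bounded over $x\in\sX$ and $s\le\sigma^2$. Thus $\sE[\nabla_\theta\ell(\theta,\cdot,y)](x)$ is bounded on $\Theta\times\sX\times\sY$. So is $\nabla_\theta\ell=yx\,\phi'(y\theta^\top x)$, and therefore $\bar C<\infty$. \qed

\end{document}
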